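\documentclass[10pt]{elsarticle}
\usepackage[margin=1.85cm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\widetilde{\mathcal L}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Vector-wise Lin Theorem for Any Number of\\ Almost Commuting Self-adjoint Matrices}
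\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three almost commuting Hermitian matrices need not be close in operator norm to commuting ones. This work asks whether they still have an orthonormal basis in which \emph{every} vector is an approximate common eigenvector, and shows that they do. Consider $d$ real symmetric or Hermitian matrices of norm at most one, whose commutators have operator norm at most $\delta$. We construct an orthonormal basis in which each vector has joint residual at most $\delta^{1/2-o(1)}$ as $\delta\to0$. The bound depends on $d$ but not on the matrix size, it needs no spectral gap or genericity, and the exponent $1/2$ is optimal for $d\ge2$. More precisely, each basis vector has spectral mass at most $t^{-2+o(1)}$ beyond distance $t\sqrt\delta$ from its approximate eigenvalues. The exponent $2$ is optimal for three or more complex Hermitian matrices. The construction deflates approximate common eigenspaces at increasing scales, and then repairs the few inaccurate vectors by explicit rotations with many accurate ones.
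\end{abstract}

\begin{keyword}
Almost commuting matrices \sep Lin's theorem \sep Approximate common eigenvectors \sep Joint diagonalization \sep Multiscale deflation
\MSC[2020] 15A18 \sep 15A27 \sep 15A60 \sep 47A55
\end{keyword}

\maketitle

\section{Introduction}

Commuting self-adjoint matrices, however many there are, share an orthonormal basis of eigenvectors. For two matrices this fact is stable uniformly in the matrix size. This is Lin's theorem \cite{Lin97}, whose optimal form is due to Kachkovskiy and Safarov. We recall it for comparison; it is not used in our proofs.

\begin{theorem}[\cite{KS}]\label{thm:KS}
There is an absolute constant $C$ such that any Hermitian $A,B\in\C^{n\times n}$ admit commuting Hermitian $A',B'$ with $\norm{A-A'}+\norm{B-B'}\le C\norm{[A,B]}^{1/2}$.
\end{theorem}

For three Hermitian matrices there is no such theorem, at any rate of convergence \cite{Choi,Davidson}. The normalized spin matrices, for example, have commutators of order $1/n$, while a topological index keeps them at a fixed distance from all commuting triples \cite{HL}.

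Li, Lu and Yu \cite{LLY} proposed to diagonalize almost commuting matrices one vector at a time. For self-adjoint $n\times n$ matrices $A_1,\dots,A_d$ and a unit vector $v$, their cost functionals read
\begin{equation}\label{eq:L}
\cL(\Lambda,v):=\sum_{i=1}^d\norm{A_iv-\lambda_iv}^2,\qquad
\tL(v):=\min_{\Lambda=(\lambda_1,\dots,\lambda_d)\in\R^d}\cL(\Lambda,v).
\end{equation}
They proved that a random commuting pair, perturbed by less than a fraction of its eigenvalue gap, has with high probability $n$ approximate common eigenvectors that are almost orthogonal. Their algorithm searches for these vectors and then orthogonalizes them. Since each vector is judged separately, this point of view suggests a problem which differs from the one in Theorem \ref{thm:KS}:
\begin{equation}\label{eq:problem}
\text{minimize}\quad\max_{1\le j\le n}\tL(u_j)\quad\text{over all orthonormal bases }u_1,\dots,u_n. \tag{VP}
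\end{equation}
If $U=[u_1,\dots,u_n]$, then $\tL(u_j)$ is the sum of the squared moduli of the off-diagonal entries in the $j$-th columns of the matrices $U^*A_iU$. We ask: \emph{do small commutators force the value of \eqref{eq:problem} to be small, uniformly in $n$, even when no commuting tuple is nearby?} For Hermitian pairs the answer follows from Theorem \ref{thm:KS}. For $d\ge3$, the topological obstruction might conceivably force a few bad vectors into every basis.

Earlier results control either individual vectors or an average over a basis. Individual approximate common eigenvectors were studied by Bernstein \cite{Bernstein}, and Lin \cite{Lin24} proved their existence for general tuples in answer to a question of Mumford. The mean of $\tL(u_j)$ is a squared normalized Hilbert--Schmidt distance to a commuting tuple. In that norm there is no obstruction \cite{FK,Glebsky}. The best estimates known to us in the literature are those of Bansil and Kachkovskiy \cite{BK}, who obtain the exponent $1/3$ for pairs and treat tuples by iteration. These results need the commutators to be small only in the normalized Hilbert--Schmidt norm, but they leave a small proportion of the vectors uncontrolled.

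Bounds for all vectors of a basis are known for special operators. For position and momentum, the idea goes back to von Neumann \cite{vN}, and a nearly optimal basis was found by Bourgain \cite{Bourgain}. For periodic Chern insulators in dimension at most three, Monaco et al.\ \cite{MPPT} constructed Wannier bases with finite moments of every order below two; see \cite{BOV} for a weakly disordered model. Without periodicity, fast decay in the plane is governed by the vanishing of a Chern invariant \cite{Bols,LS}. We are not aware of a dimension-free bound for \eqref{eq:problem} that covers arbitrary tuples with $d\ge3$.

In this work, we answer the question affirmatively, with the exponent of Theorem \ref{thm:KS}. Let the $A_i$ be real symmetric or Hermitian, with $\norm{A_i}\le1$ and $\norm{[A_i,A_k]}\le\delta\le1/16$. Theorem \ref{thm:main} gives an orthonormal basis, real in the real case, such that
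\begin{equation}\label{eq:intro}
\max_{1\le j\le n}\tL(u_j)\le\delta\,\exp\Big(C_d\sqrt{\log(1/\delta)\log\log(1/\delta)}\Big),
\end{equation}
where $C_d$ depends only on $d$. We deduce \eqref{eq:intro} from a stronger statement that needs no bound on $\norm{A_i}$: the spectral measure of each $A_i$ in each $u_j$ has mass at most $t^{-2+o(1)}$ outside an interval of radius $t\sqrt\delta$. By Proposition \ref{prop:lower}, the power of $\delta$ in \eqref{eq:intro} is optimal for $d\ge2$, and the power of $t$ is optimal for Hermitian tuples with $d\ge3$.

We now summarize the two main ideas. The first is a deflation step (Proposition \ref{prop:deflate}). If the tolerated residual is increased by a factor $K$, then we can split off approximate common eigenspaces so that only a fraction $O(K^{-2}\log K)$ of the dimension remains. This holds near every point of $\R^d$, however unevenly the approximate joint eigenvalues are distributed. A count of the vectors near the faces of a grid would suggest the fraction $K^{-1}$. The second power comes from Lemma \ref{lem:threshold}, which shows that spectral projections of almost commuting matrices nearly commute at typical thresholds. Averaging over thresholds is a device of Connes \cite{Connes}, and the logarithm is analogous to the one in time--frequency limiting \cite{LW}. As in \cite{LLY}, the subspaces are first made almost orthogonal and then orthogonalized by a polar factor.

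Iterating the deflation gives a basis with many accurate vectors and a few inaccurate ones. The second idea removes the latter. Following Bourgain \cite{Bourgain}, we spread an inaccurate vector over many accurate ones. In finite dimension this leaves a new inaccurate vector behind, namely their normalized sum. We spread that vector over a smaller and more concentrated family, and continue until the family is a single vector. Lemma \ref{lem:trees} shows that the local dimension bound supplies enough disjoint families to do this for all inaccurate vectors at once.

The rest of the paper proceeds as follows. Section \ref{sec:step} analyzes one deflation step. Section \ref{sec:alg} describes the multiscale construction, and Section \ref{sec:error} proves that it is feasible and bounds its residuals. The lower bounds are proved in the appendix.

\medskip
\noindent\textbf{Notations.}
\begin{enumerate}[\textbullet]
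\item All spaces are finite-dimensional inner product spaces over $\F\in\{\R,\C\}$, and projections are orthogonal. If $\F=\R$, we complexify only to estimate norms; every constructed vector and subspace is real.
\item $\norm\cdot$ is the Euclidean or operator norm, and $\fnorm\cdot$ is the Frobenius norm. For $x\in\R^d$ we put $|x|=\max_i|x_i|$.
\item For self-adjoint $B$, expressions such as $\one(B>s)$ and $\min\{|B-\lambda|,t\}$ are defined by the functional calculus.
\item We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with $C$ depending only on $d$.
\item For $f:\Z^d\to[0,\infty)$ and an integer $K\ge1$, we let $(\Sigma_Kf)(c):=\sum_{a:\,\lfloor a/K\rfloor=c}f(a)$, with the floor taken coordinatewise. Convolution on $\Z^d$ is denoted by $*$.
\end{enumerate}

\section{Analysis of one deflation step}\label{sec:step}

In this section, we first replace the almost commuting tuple by a projection that almost commutes with an exactly commuting tuple. We then estimate commutators of spectral projections, and use the estimate to deflate most of the range of that projection.

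\subsection{Reduction to local projections}

We begin with a square function estimate.

\begin{lemma}\label{lem:square}
Let $\phi\in C_c^\infty(\R^k)$ be real-valued, let $Y=(Y_1,\dots,Y_k)$ be commuting self-adjoint matrices, and let $B$ be self-adjoint with $\norm{[Y_i,B]}\le\kappa$ for all $i$. There is $C_\phi$, depending only on $\phi$, such that for all vectors $v$ and $v_a$,
\[
\sum_{a\in\Z^k}\norm{[\phi(Y-a),B]v}^2\le C_\phi^2\kappa^2\norm v^2,\qquad
\Big\|\sum_{a\in\Z^k}[\phi(Y-a),B]v_a\Big\|^2\le C_\phi^2\kappa^2\sum_a\norm{v_a}^2 .
\]
\end{lemma}

\begin{proof}
For $\omega\in[0,2\pi]^k$, the Poisson summation formula gives
\[
\sum_ae^{\ii a\cdot\omega}\phi(Y-a)=\sum_{\xi\in\omega+2\pi\Z^k}\widehat\phi(\xi)e^{\ii\xi\cdot Y}.
\]
By Duhamel's formula, $\norm{[e^{\ii\xi\cdot Y},B]}\le\kappa\sum_i|\xi_i|$. Since $\widehat\phi$ decays rapidly, $\norm{\sum_ae^{\ii a\cdot\omega}[\phi(Y-a),B]}\le C_\phi\kappa$ for every $\omega$. Parseval's identity in $\omega$ yields the first estimate. The second is its adjoint, because the commutators are skew-adjoint.
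\end{proof}

Given commuting self-adjoint $X=(X_1,\dots,X_d)$, we call a projection $P$ \emph{$r$-local} if $\norm{[X_i,P]}\le r$ for all $i$. Note that $\norm{[X_i,P]}=\norm{(I-P)X_iP}$. Hence, for an isometry $V$ and any matrices $B_i$,
\begin{equation}\label{eq:intertwine}
\norm{X_iV-VB_i}\le r\ \text{ for all }i\quad\Longrightarrow\quad VV^*\text{ is $r$-local}.
\end{equation}
The next lemma dilates a sequence of unsharp measurements. Such measurements of almost commuting matrices appear in \cite{Hastings}, and the relation with local projections is studied in \cite{HL}.

\begin{lemma}\label{lem:dilation}
Let $A_1,\dots,A_d\in\F^{n\times n}$ be self-adjoint with $\norm{[A_i,A_k]}\le1$. There are commuting self-adjoint $X_1,\dots,X_d$ on a space $H$ and an isometry $V:\F^n\to H$ with $\norm{X_iV-VA_i}\le r_0$, where $r_0\ge1$ depends only on $d$.
\end{lemma}

\begin{proof}
Fix a real $\varphi\in C_c^\infty((-1,1))$ with $\sum_{a\in\Z}\varphi(s-a)^2=1$. Then $\Phi_iv:=\sum_a\varphi(A_i-a)v\otimes e_a$ is an isometry, and only finitely many $a$ occur. Let $Ne_a=ae_a$. The support of $\varphi$ and Lemma \ref{lem:square} give, respectively,
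\[
\norm{(I\otimes N)\Phi_i-\Phi_iA_i}\le1,\qquad\norm{(A_i\otimes I)\Phi_k-\Phi_kA_i}\le C_\varphi .
\]
Put $V=\Phi_d\cdots\Phi_1$, where each $\Phi_i$ acts on the factor $\F^n$ and creates a new tensor factor. Let $X_i$ be $N$ acting on the factor created by $\Phi_i$. In $X_iV$, we use the first estimate once, and then the second to move $A_i$ past $\Phi_{i-1},\dots,\Phi_1$. This proves the claim with $r_0=1+(d-1)C_\varphi$.
\end{proof}

\subsection{Commutators of spectral projections}

Spectral projections of almost commuting matrices can have a commutator of norm $1/2$. At typical thresholds, however, the commutator is small on all but a few directions.

\begin{lemma}\label{lem:threshold}
Let $0\preceq S,T\preceq I$ and $\norm{[S,T]}\le\epsilon$, where $0<\epsilon\le1$. Let $m$ be the number of eigenvalues of $S$ larger than $1/3$, counted with multiplicity. Then, for an absolute constant $C$,
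\[
\int_{1/3}^{2/3}\!\!\int_{1/3}^{2/3}\fnorm{[\one(S>s),\one(T>t)]}^2\,ds\,dt\le C\,m\,\epsilon\log(e/\epsilon).
\]
\end{lemma}

\begin{proof}
Let $B$ be self-adjoint with eigenvalues $b_j$, and write an arbitrary matrix $Y$ in an eigenbasis of $B$. Then
\[
\int_\R\fnorm{[\one(B>s),Y]}^2\,ds=\sum_{j,k}|Y_{jk}|^2|b_j-b_k|
=\frac1{2\pi}\int_\R\fnorm{[e^{\ii\xi B},Y]}^2\,\frac{d\xi}{\xi^2}.
\]
Put $S_0=\max\{S-1/3,0\}$, which has rank $m$. Applying this identity to $S_0$ and then to $T$, we bound the integral in the lemma by
\begin{equation}\label{eq:double}
\frac1{4\pi^2}\iint_{\R^2}\frac{\fnorm{[e^{\ii\xi S_0},e^{\ii\zeta T}]}^2}{\xi^2\zeta^2}\,d\xi\,d\zeta .
\end{equation}
In an eigenbasis of $S$, the entries of $[S_0,T]$ are dominated in modulus by those of $[S,T]$, and they vanish outside $m$ rows and $m$ columns. Thus $\fnorm{[S_0,T]}^2\le2m\epsilon^2$. By two applications of Duhamel's formula, the integrand in \eqref{eq:double} is at most $2m\epsilon^2$. With $p(\xi)=\min\{1,2/|\xi|\}$, we also have
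\[
\fnorm{[e^{\ii\xi S_0},e^{\ii\zeta T}]}\le2\fnorm{e^{\ii\xi S_0}-I}\,\norm{e^{\ii\zeta T}-I}\le2\sqrt m\,|\xi\zeta|\,p(\xi)p(\zeta).
\]
So the integrand is at most $4m\min\{\epsilon,p(\xi)p(\zeta)\}^2$. For $0<y<1$, the set $\{p(\xi)p(\zeta)>y\}$ has area $\frac4y\int_{|\xi|<2/y}p(\xi)\,d\xi=\frac{16}y\log\frac ey$. Hence
\[
\iint_{\R^2}\min\{\epsilon,p(\xi)p(\zeta)\}^2\,d\xi\,d\zeta=32\int_0^\epsilon\log\frac ey\,dy\le64\,\epsilon\log\frac e\epsilon .\qedhere
\]
\end{proof}

\subsection{Deflation with a local dimension bound}

Fix $\phi\in C_c^\infty((-\frac12,\frac32)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[0,1]^d$. Given a commuting tuple $X$, a scale $R>0$ and $a\in\Z^d$, we put $\phi_a:=\phi(X/R-a)$. We denote by $\chi_a$ the joint spectral projection of $X$ for the cube $R(a+[0,1)^d)$. Then
\begin{equation}\label{eq:cutoffs}
\chi_a\phi_a=\chi_a,\qquad\phi_a\preceq\sum_{|b-a|\le1}\chi_b,\qquad\sum_a\phi_a^2\preceq2^dI,\qquad\phi_a\phi_b=0\ \text{ if }|a-b|\ge2 .
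\end{equation}
We define the \emph{local dimension} of a projection $P$ by
\[
m_{P,R}(a):=\rank\one(P\phi_aP>1/3).
\]
It is a finitely supported, integer-valued function on $\Z^d$.

\begin{proposition}\label{prop:deflate}
There are $\kappa_0\in(0,1/e]$ and $C_0\ge1$, depending only on $d$, with the following property. Let $P$ be $\kappa R$-local with $0<\kappa\le\kappa_0$, and put $\theta=\kappa^2\log(1/\kappa)$ and $m=m_{P,R}$. Then there are subspaces $E_a$ and a projection $P'$ giving an orthogonal decomposition $\ran P=\big(\bigoplus_{a\in\Z^d}E_a\big)\oplus\ran P'$, such that:
\begin{enumerate}[{\rm(i)}]
\item $P'$ is $C_0R$-local, and for all $v_a\in E_a$ and all $i$,
\[
\Big\|\sum_a(X_i-Ra_i)v_a\Big\|\le C_0R\Big(\sum_a\norm{v_a}^2\Big)^{1/2};
\]
\item $\dim E_a\le m(a)\le C_0\sum_{|b-a|\le2}\big(\dim E_b+\theta\,m(b)\big)$ for all $a$;
\item $m_{P',KR}(c)\le C_0\,\theta\sum_{|c'-c|\le2}(\Sigma_Km)(c')$ for all $c\in\Z^d$ and all integers $K\ge1$.
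\end{enumerate}
\end{proposition}

\begin{proof}
We decrease $\kappa_0$ finitely many times in the course of the proof. Only finitely many $\phi_a$ are nonzero, and we order $\Z^d$ lexicographically by $\prec$.

\emph{Step 1.} We choose spectral projections that nearly commute. Put $T_a=P\phi_aP$. Lemma \ref{lem:square} gives $\norm{[\phi_a,P]}\lesssim\kappa$. Since
\[
[T_a,T_b]=P\phi_b(I-P)\phi_aP-P\phi_a(I-P)\phi_bP,
\]
we have $\norm{[T_a,T_b]}\lesssim\kappa^2$. For thresholds $t_a\in[1/3,2/3]$, let $\Pi_a=\one(T_a>t_a)$. Then $\Pi_a\preceq P$ and $\rank\Pi_a\le m(a)$. Moreover,
\begin{equation}\label{eq:preimage}
\text{every }v\in\ran\Pi_a\text{ equals }P\phi_aw\text{ for some }w\in\ran P\text{ with }\norm w\le3\norm v .
\end{equation}
If $|a-b|\ge2$, it follows that $\norm{\Pi_a\Pi_b}\le9\norm{\phi_aP\phi_b}=9\norm{\phi_a[P,\phi_b]}\lesssim\kappa$. Therefore
\begin{equation}\label{eq:far}
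\fnorm{\Pi_a\Pi_b}^2\lesssim\theta\min\{m(a),m(b)\}\qquad\text{for }|a-b|\ge2 .
\end{equation}

For $|a-b|=1$, put $f_{ab}=\fnorm{[\Pi_a,\Pi_b]}^2$. If the thresholds are independent and uniformly distributed, Lemma \ref{lem:threshold} shows that $f_{ab}$ has mean $O(\theta\min\{m(a),m(b)\})$. We fix the thresholds one after another. When $t_a$ is drawn, Markov's inequality shows that the conditional mean of a given $f_{ab}$ grows by a factor larger than $3^d$ with probability at most $3^{-d}$. There are $3^d-1$ neighbors $b$, so some value of $t_a$ avoids all these events, and we choose it. Each $f_{ab}$ is affected by two choices. Together with \eqref{eq:far}, we obtain
\begin{equation}\label{eq:comm}
\fnorm{[\Pi_a,\Pi_b]}^2\lesssim\theta\min\{m(a),m(b)\}\qquad\text{for all }a,b .
\end{equation}

\emph{Step 2.} We construct the spaces $E_a$ and prove (i). Put $\gamma=3^{-d}/4$ and
\[
F_a=\sum_{b\prec a,\ |b-a|=1}\Pi_a\Pi_b\Pi_a,\qquad G_a=\Pi_a\one(F_a\le\gamma^2).
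\]
Then $G_a$ is a projection with $G_a\preceq\Pi_a$. For neighbors $b\prec a$, we have $\norm{G_bG_a}\le\norm{\Pi_bG_a}\le\gamma$. Let $W$ map the external direct sum $\bigoplus_a\ran G_a$ into $\ran P$ by $(v_a)_a\mapsto\sum_av_a$.

Take $v_a\in\ran G_a$ with $\sum_a\norm{v_a}^2=1$. By \eqref{eq:preimage}, $v_a=Py_a$ with $y_a=\phi_aw_a$, $w_a\in\ran P$ and $\norm{w_a}\le3\norm{v_a}$. Since $v_a-y_a=[P,\phi_a]w_a$, Lemma \ref{lem:square} gives $\norm{v_a-y_a}\lesssim\kappa\norm{v_a}$ and $\norm{\sum_a(v_a-y_a)}\lesssim\kappa$. As $y_a\perp y_b$ for $|a-b|\ge2$, we find
\[
\Big\|\sum_av_a\Big\|^2=\sum_{|a-b|\le1}\langle y_a,y_b\rangle+O(\kappa)=1+\sum_{|a-b|=1}\langle v_a,v_b\rangle+O(\kappa).
\]
The last sum has modulus at most $3^d\gamma=1/4$. Thus $\Gamma=W^*W$ satisfies $\norm{\Gamma-I}\le1/2$ if $\kappa_0$ is small.

Let $D_i$ be multiplication by $Ra_i$ on the summand $\ran G_a$. Then
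\[
(X_iW-WD_i)(v_a)_a=[X_i,P]\sum_ay_a+P\sum_a(X_i-Ra_i)y_a .
\]
Here $\norm{(X_i-Ra_i)y_a}\lesssim R\norm{v_a}$, and the terms of the last sum are orthogonal when $|a-b|\ge2$. Hence $\norm{X_iW-WD_i}\lesssim R$. It follows that
\[
[\Gamma,D_i]=(X_iW-WD_i)^*W-W^*(X_iW-WD_i)
\]
has norm $O(R)$. The binomial series in $\Gamma-I$ gives the same bound for $[\Gamma^{-1/2},D_i]$. So the polar factor $\widetilde W=W\Gamma^{-1/2}$ is an isometry with $\norm{X_i\widetilde W-\widetilde WD_i}\lesssim R$. Let $E_a$ be the image under $\widetilde W$ of the $a$-th summand, and let $P'=P-\widetilde W\widetilde W^*$. Then (i) holds by \eqref{eq:intertwine}. We also have $\dim E_a=\rank G_a\le m(a)$, and $P'G_a=0$ because $\ran\widetilde W=\ran W$.

\emph{Step 3.} We show that the $G_b$ account for most of each $\Pi_a$. Fix $a$. Let $b_1\prec\dots\prec b_{3^d}$ be the indices with $|b-a|\le1$, and put $\mu_a=\sum_km(b_k)$. With $\Pi_b^\perp=I-\Pi_b$, define
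\[
Z_k=\Pi_{b_k}\Pi^\perp_{b_{k-1}}\cdots\Pi^\perp_{b_1}\Pi_a,\qquad Z_*=\Pi^\perp_{b_{3^d}}\cdots\Pi^\perp_{b_1}\Pi_a .
\]
By telescoping, $\Pi_a=\sum_kZ_k+Z_*$. By \eqref{eq:comm}, interchanging any $\Pi_b$ or $\Pi_b^\perp$ with one of these factors produces an error of Frobenius norm $O(\sqrt{\theta\mu_a})$. One factor of $Z_*$ is $\Pi_a^\perp$, and moving it to the right gives $\fnorm{Z_*}^2\lesssim\theta\mu_a$.

Next let $b\prec b_k$, and move $\Pi_b$ to the right in the product $\Pi_bZ_k$. If $|b-a|\le1$, it meets $\Pi_b^\perp$ and the product vanishes. Otherwise it reaches $\Pi_a$ and \eqref{eq:far} applies. In both cases $\fnorm{\Pi_bZ_k}^2\lesssim\theta\mu_a$. Since $Z_k=\Pi_{b_k}Z_k$ and $\gamma^2(\Pi_{b_k}-G_{b_k})\preceq F_{b_k}$, we get
\[
\gamma^2\fnorm{Z_k-G_{b_k}Z_k}^2\le\tr(Z_k^*F_{b_k}Z_k)=\sum_{b\prec b_k,\ |b-b_k|=1}\fnorm{\Pi_bZ_k}^2\lesssim\theta\mu_a .
\]
Consequently $\fnorm{\Pi_a-\sum_kG_{b_k}Z_k}^2\lesssim\theta\mu_a$. Using $\norm{Z_k}\le1$ and $P'G_{b_k}=0$, we conclude that
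\begin{equation}\label{eq:exhaust}
\fnorm{\Pi_a}^2\lesssim\sum_{|b-a|\le1}\big(\dim E_b+\theta\,m(b)\big),\qquad
\fnorm{P'\Pi_a}^2\lesssim\theta\sum_{|b-a|\le1}m(b).
\end{equation}

\emph{Step 4.} We convert \eqref{eq:exhaust} into bounds on local dimensions. Put $g_a(s)=1/(1-s)$ for $0\le s\le t_a$ and $g_a(s)=-1/s$ for $t_a<s\le1$. Then $|g_a|\le3$ and
\[
I-\Pi_a=(I-T_a)\big(I+g_a(T_a)T_a\big).
\]
For $z\in\ran P$, \eqref{eq:cutoffs} gives $\chi_a(I-T_a)z=\chi_a[\phi_a,P]z$. Hence, for a unit vector $v\in\ran P$,
\[
\norm{\chi_a(I-\Pi_a)v}\le\norm{[\phi_a,P]v}+3\norm{[\phi_a,P]}\,\norm{\phi_av}.
\]
By Lemma \ref{lem:square} and \eqref{eq:cutoffs}, the squares of these quantities sum to $O(\kappa^2)$. So for every $\Omega\subset\Z^d$,
\begin{equation}\label{eq:cover}
\Big(\sum_{a\in\Omega}\norm{\chi_av}^2\Big)^{1/2}\le\Big(\sum_{a\in\Omega}\norm{\Pi_av}^2\Big)^{1/2}+O(\kappa).
\end{equation}
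Let $Q\preceq P$ be a projection and let $0\preceq\psi\preceq\sum_{a\in\Omega}\chi_a$. A unit eigenvector $v$ of $Q\psi Q$ with eigenvalue above $1/3$ lies in $\ran Q$ and satisfies $\sum_{a\in\Omega}\norm{\chi_av}^2>1/3$. For small $\kappa_0$, \eqref{eq:cover} then gives $\sum_{a\in\Omega}\norm{\Pi_av}^2\ge1/4$. Summing over an orthonormal set of such eigenvectors, we obtain
\[
\rank\one(Q\psi Q>1/3)\le4\sum_{a\in\Omega}\fnorm{Q\Pi_a}^2 .
\]
The choice $Q=P$, $\psi=\phi_a$, $\Omega=\{b:|b-a|\le1\}$, together with \eqref{eq:exhaust}, proves the remaining part of (ii). The choice $Q=P'$, $\psi=\phi(X/(KR)-c)$, $\Omega=\{a:|\lfloor a/K\rfloor-c|\le1\}$ proves (iii).
\end{proof}

\section{Multiscale vector-wise construction}\label{sec:alg}

We now describe how to build an orthonormal basis of the range of a $1$-local projection $P$. After a translation, we may assume that $X_i\succeq0$ for all $i$. The construction has two parameters, a number $\alpha>0$ and an integer $q\ge3$. They depend only on $d$ and will be fixed in Lemma \ref{lem:trees}. For $h\ge0$, we put
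\begin{equation}\label{eq:param}
\begin{gathered}
K_h=(h+q)^{h+1},\qquad R_h=K_0\cdots K_h,\qquad\kappa_h=C_0/K_h,\qquad\theta_h=\kappa_h^2\log(1/\kappa_h),\\
M_h=\lfloor\alpha/\theta_h\rfloor,\qquad N_h=M_0\cdots M_{h-1},
\end{gathered}
\end{equation}
with $R_{-1}=N_0=1$. The \emph{cubes of level $h$} are $Q^h_a=R_h(a+[0,1)^d)$ for $a\in\Z^d$. Cubes of successive levels are nested. Algorithm \ref{alg} summarizes the three stages, which we explain below.

\begin{algorithm}[!htbp]
\caption{Multiscale vector-wise construction}\label{alg}
\KwIn{commuting $X_1,\dots,X_d\succeq0$; a $1$-local projection $P$}
\KwOut{an orthonormal basis of $\ran P$}
$P_0=P$\;
\For{$h=0,1,\dots$ as long as $P_h\ne0$}{
deflate $P_h$ at scale $R_h$, obtaining spaces $E^h_a$ and a projection $P_{h+1}$\;
choose an orthonormal basis of each $E_a^h$\;
if $h\ge1$, form the trees of level $h$ and reserve trees for each new basis vector\;
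}
for each vector $f$ of positive level, rotate $f$ and its reserved leaves by \eqref{eq:rotate}\;
\end{algorithm}

\emph{Deflation.} We apply Proposition \ref{prop:deflate} to $P_h$ with $R=R_h$ and $\kappa=\kappa_h$. This is allowed when $q$ is large, because $P_h$ is $C_0R_{h-1}$-local by induction and $C_0R_{h-1}=\kappa_hR_h$. A basis vector of $E_a^h$ is said to have \emph{level} $h$ and \emph{center} $R_ha$. The vectors of level $0$ are called \emph{leaves}. Leaves have bounded residuals, whereas a vector of level $h$ is only known to have residual $O(R_h)$.

\emph{Trees and reservations.} A tree of level $0$ is a set consisting of one leaf, and it belongs to the cube of level $0$ that contains its center. No tree is reserved at level $0$. For $h\ge1$, we collect in each cube of level $h$ the unreserved trees of level $h-1$, and form as many disjoint groups of $M_{h-1}$ of them as possible. The union of a group is a \emph{tree of level $h$}. It consists of $N_h$ leaves with centers in one cube of level $h$. Let $\tau_h(b)$ be the number of trees of level $h$ in $Q_b^h$.

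For each $a$ with $E_a^h\ne\{0\}$, we choose
\begin{equation}\label{eq:home}
b(a)\in\mathop{\rm arg\,max}_{b\in\Z^d}\ (1+|a-b|)^{-d-3}\tau_h(b).
\end{equation}
Every basis vector of $E_a^h$ reserves $(1+|a-b(a)|)^2$ trees of level $h$ in $Q^h_{b(a)}$ for its exclusive use. A reserved tree takes no part in later levels, so each leaf is reserved at most once. We allow $b(a)$ to be far from $a$ because the local dimension may grow arbitrarily fast in space.

\emph{Rotation.} Let $f\in E_a^h$ be a basis vector with $h\ge1$, and put $s=|a-b(a)|$. Take one of its reserved trees $\mathcal T_h$, and choose subtrees $\mathcal T_h\supset\mathcal T_{h-1}\supset\dots\supset\mathcal T_0$, where $\mathcal T_k$ has level $k$. Put $S_0=\mathcal T_0$ and $S_k=\mathcal T_k\setminus\mathcal T_{k-1}$ for $0<k<h$. Let $S_h$ consist of all leaves reserved by $f$ that are not in $\mathcal T_{h-1}$. If all $M_k\ge2$, then
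\begin{equation}\label{eq:sizes}
\#S_0=1,\qquad\#S_k\ge N_k/2,\qquad\#S_h\ge(1+s)^2N_h/2 .
\end{equation}
The vectors $z_k=(\#S_k)^{-1/2}\sum_{g\in S_k}g$ for $0\le k\le h$, together with $z_{h+1}=f$, are orthonormal. We apply the isometry that permutes them cyclically, $z_0\mapsto z_1\mapsto\dots\mapsto z_{h+1}\mapsto z_0$, and fixes their orthogonal complement. It acts on the basis by
\begin{equation}\label{eq:rotate}
f\mapsto z_0,\qquad g\mapsto g+\frac{z_{k+1}-z_k}{\sqrt{\#S_k}}\quad(g\in S_k,\ 0\le k\le h),
\end{equation}
and leaves the other basis vectors unchanged. In particular, $f$ is replaced by a leaf. Different $f$ involve disjoint sets of basis vectors, so the result is again an orthonormal basis.

\section{Error analysis}\label{sec:error}

In Section \ref{sec:feasible}, we prove that Algorithm \ref{alg} always finds the trees it needs and terminates. In Section \ref{sec:residual}, we bound the residuals of its output and return to almost commuting matrices. Section \ref{sec:optimal} treats the optimality of the exponents.

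\subsection{Feasibility}\label{sec:feasible}

\begin{lemma}\label{lem:trees}
The parameters $\alpha$ and $q$ can be chosen, depending only on $d$, so that the following hold. We have $\kappa_h\le\kappa_0$ and $M_h\ge2$ for all $h$. At each level, the reservations require at most half of the trees in any cube. Finally, $P_h=0$ for all sufficiently large $h$.
\end{lemma}

\begin{proof}
We regard the construction as continued through all levels, trivially once $P_h=0$. Write $m_h=m_{P_h,R_h}$, and put
\[
\rho(a)=(1+|a|)^{-2d-4},\qquad\nu=\sum_{a\in\Z^d}(1+|a|)^{-d-1},\qquad\beta=\frac1{2\nu^2}.
\]
For $f\ge0$, and uniformly in $K\ge1$, we have
\begin{equation}\label{eq:weights}
\sum_{|b-a|\le2}\rho(b)\lesssim\rho(a),\qquad\Sigma_K(\rho*f)\lesssim\rho*\Sigma_Kf .
\end{equation}
The first estimate is immediate. For the second, let $\lfloor b/K\rfloor=c'$ and consider $\sum_{\lfloor a/K\rfloor=c}\rho(a-b)$. This sum is always at most $\nu$. If $|c-c'|\ge2$, it is at most $K^d\big(K(|c-c'|-1)\big)^{-2d-4}$. In both cases it is $O(\rho(c-c'))$, as required.

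We first consider level $0$, where $\tau_0(a)=\dim E_a^0$. Convolving Proposition \ref{prop:deflate}(ii) with $\rho$ gives
\[
\rho*m_0\lesssim\rho*\tau_0+\theta_0\,\rho*m_0 .
\]
All terms are finite. For large $q$ the last one can be absorbed into the left side, and thus
\begin{equation}\label{eq:level0}
m_0\le\rho*m_0\le C_1\,\rho*\tau_0,
\end{equation}
where $C_1\ge1$ does not depend on $\alpha$ or $q$. We shall prove by induction that, for $h\ge1$,
\begin{equation}\label{eq:levelh}
m_h\le\beta\,\rho*\tau_h
\end{equation}
and the reservations at level $h$ require at most half of the trees in any cube.

Let $h\ge0$ and suppose that this is known at the levels $1,\dots,h$. Then $m_h\le C_1\rho*\tau_h$, by \eqref{eq:level0} or \eqref{eq:levelh}. Proposition \ref{prop:deflate}(iii) and \eqref{eq:weights} give
\[
m_{h+1}\le C_2\,\theta_h\;\rho*\Sigma_{K_{h+1}}\tau_h ,
\]
where $C_2$ does not depend on $h$, $\alpha$ or $q$. We take $\alpha=\beta/(4C_2)$. We then take $q$ so large that \eqref{eq:level0} holds, and that $\kappa_k\le\kappa_0$ and $M_k\ge2$ for all $k$. At least half of the trees of level $h$ in each cube are unreserved, so $\Sigma_{K_{h+1}}\tau_h\le2M_h(\tau_{h+1}+1)$. Therefore
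\[
m_{h+1}\le\frac\beta2\,(\rho*\tau_{h+1}+\nu)\le\frac\beta2\,\rho*\tau_{h+1}+\frac12 .
\]
Since $m_{h+1}$ is integer-valued, $m_{h+1}-\frac12\ge\frac12m_{h+1}$ wherever $m_{h+1}\ne0$. This proves \eqref{eq:levelh} at level $h+1$.

To complete the induction, we check that \eqref{eq:levelh} at any level $h$ implies the claim about reservations at that level. By \eqref{eq:home},
\[
\dim E_a^h\le m_h(a)\le\beta\nu\,(1+|a-b(a)|)^{-d-3}\,\tau_h(b(a)).
\]
So the number of trees requested from $Q_b^h$ is
\[
\sum_{a:\,b(a)=b}(1+|a-b|)^2\dim E_a^h\le\beta\nu\,\tau_h(b)\sum_a(1+|a-b|)^{-d-1}=\frac12\tau_h(b).
\]

It remains to prove termination. For large $h$ we have $N_h>\rank P$, so $\tau_h=0$, and hence $m_h=0$ by \eqref{eq:levelh}. For large $h$ the cube $Q_0^h$ also contains the joint spectrum of $X$, so $m_h(0)=\rank P_h$. Thus $P_h=0$.
\end{proof}

\subsection{Residual bounds}\label{sec:residual}

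For $t\ge0$, we define the increasing function
\[
\ell(t):=\sqrt{\log(t+16)\,\log\log(t+16)}\ \ge1 .
\]
Note that $e^{C\ell(t)}=t^{o(1)}$ as $t\to\infty$, for every fixed $C$.

\begin{proposition}\label{prop:local}
Let $X_1,\dots,X_d$ be commuting self-adjoint matrices over $\F$, and let $P$ be a $1$-local projection. Then $\ran P$ has an orthonormal basis in which each vector $u$ has a point $x\in\R^d$ with
\[
\norm{\min\{|X_i-x_i|,t\}\,u}\le e^{C\ell(t)}\qquad\text{for all }t>0\text{ and all }i,
\]
where $C$ depends only on $d$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:trees}, Algorithm \ref{alg} returns an orthonormal basis of $\ran P$. Let $z$ be a unit vector in the span of leaves whose centers are within distance $r$ of a point $x$. Proposition \ref{prop:deflate}(i) gives
\begin{equation}\label{eq:span}
\norm{(X_i-x_i)z}\le C_0R_0+r .
\end{equation}
Since $R_0=q=O(1)$, this proves the claim for every output vector that is a leaf.

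Any other output vector has the form $u=g+(\#S_k)^{-1/2}(z_{k+1}-z_k)$ with $g\in S_k$, in the notation of \eqref{eq:rotate}. Let $x$ be the center of $g$. If $k<h$, the centers of the leaves in $S_k\cup S_{k+1}$ lie in one cube of level $k+1$. Then \eqref{eq:span} gives $\norm{(X_i-x_i)(z_{k+1}-z_k)}\lesssim R_{k+1}$. If $k=h$, then $\norm{(X_i-x_i)z_h}\lesssim R_h$ by \eqref{eq:span}, and $\norm{(X_i-x_i)f}\le C_0R_h+(1+s)R_h$ by Proposition \ref{prop:deflate}(i). The factor $1+s$ is compensated by the size of $S_h$ in \eqref{eq:sizes}. In both cases,
\[
\norm{u-g}\le2N_k^{-1/2},\qquad\norm{(X_i-x_i)(u-g)}\lesssim R_{k+1}N_k^{-1/2}.
\]
Given $t$, let $p\ge0$ be the least integer with $R_{p+1}\ge t$. As $N_k$ increases with $k$, we obtain
\begin{equation}\label{eq:trunc}
\norm{\min\{|X_i-x_i|,t\}\,u}\lesssim1+\min\{t,R_{k+1}\}N_k^{-1/2}\le1+\max_{0\le j\le p}R_{j+1}N_j^{-1/2}.
\end{equation}

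By \eqref{eq:param}, $K_l^2/M_l\lesssim\log K_l=(l+1)\log(l+q)$. Hence
\[
\frac{R_{j+1}^2}{N_j}=K_j^2K_{j+1}^2\prod_{l<j}\frac{K_l^2}{M_l}\le\exp\Big(O\big((j+1)\log(j+2)\big)\Big).
\]
It thus suffices to show that $(p+1)\log(p+2)\lesssim\ell(t)$. This is clear for $p=0$. For $p\ge1$, we have
\[
\log t>\log R_p=\sum_{l=0}^p(l+1)\log(l+q).
\]
It follows that $(p+1)^2\log(p+2)\lesssim\log t$ and $\log(p+2)\lesssim\log\log(t+16)$. Multiplying these two estimates finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a constant $C_d$ with the following property. Let $\F\in\{\R,\C\}$, $n\ge1$ and $\delta>0$. Let $A_1,\dots,A_d\in\F^{n\times n}$ be self-adjoint with $\norm{[A_i,A_k]}\le\delta$ for all $i,k$. Then there are an orthonormal basis $u_1,\dots,u_n$ of $\F^n$ and points $\Lambda_j=(\lambda_{j1},\dots,\lambda_{jd})\in\R^d$ such that
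\begin{equation}\label{eq:tail}
\big\|\one\big(|A_i-\lambda_{ji}|\ge t\sqrt\delta\,\big)u_j\big\|^2\le\frac{e^{C_d\ell(t)}}{t^2}\qquad\text{for all }i,j\text{ and all }t>0 .
\end{equation}
If in addition $\norm{A_i}\le1$ for all $i$, then
\begin{equation}\label{eq:residual}
\tL(u_j)\le\cL(\Lambda_j,u_j)\le\delta\,e^{C_d\ell(1/\delta)}\qquad\text{for every }j .
\end{equation}
\end{theorem}

\begin{proof}
First let $\delta=1$, and take $X$ and $V$ from Lemma \ref{lem:dilation}. By \eqref{eq:intertwine}, $P=VV^*$ is $1$-local with respect to $X/r_0$. Proposition \ref{prop:local} provides an orthonormal basis of $\ran P$, which we write as $Vu_1,\dots,Vu_n$, and points $\Lambda_j$ with
\[
\norm{\min\{|X_i-\lambda_{ji}|,t\}\,Vu_j}\le r_0e^{C\ell(t)} .
\]
To transfer this to $A_i$, we use $F_t(y)=y/(1+\ii y/t)$, which satisfies $|F_t(y)|\le\min\{|y|,t\}\le\sqrt2\,|F_t(y)|$. With $Y=X_i-\lambda_{ji}$ and $B=A_i-\lambda_{ji}$, we have
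\[
F_t(Y)V-VF_t(B)=(I+\ii Y/t)^{-1}(X_iV-VA_i)(I+\ii B/t)^{-1},
\]
and the right side has norm at most $r_0$. Therefore $\norm{\min\{|B|,t\}u_j}\le\sqrt2\,r_0(e^{C\ell(t)}+1)$. For general $\delta$, we apply this to $A_i/\sqrt\delta$ and obtain
\begin{equation}\label{eq:final}
\big\|\min\{|A_i-\lambda_{ji}|,t\sqrt\delta\}\,u_j\big\|^2\le\delta\,e^{O(\ell(t))}\qquad\text{for all }t>0 .
\end{equation}
We may move each $\lambda_{ji}$ to the nearest point of $[-\norm{A_i},\norm{A_i}]$, since this does not increase its distance to any eigenvalue of $A_i$. Chebyshev's inequality turns \eqref{eq:final} into \eqref{eq:tail}. If $\norm{A_i}\le1$, then $\norm{A_i-\lambda_{ji}}\le2$, so the truncation in \eqref{eq:final} has no effect at $t=2/\sqrt\delta$. Since $\ell(2/\sqrt\delta)\lesssim\ell(1/\delta)$, summing over $i$ gives \eqref{eq:residual}.
\end{proof}

\begin{remark}
By \eqref{eq:tail}, the moments $\langle u_j,|A_i-\lambda_{ji}|^pu_j\rangle$ are at most $C_{d,p}\,\delta^{p/2}$ for every $0<p<2$, with no bound on $\norm{A_i}$. For these moments the subpolynomial loss disappears. The range $p<2$ is the one obtained in \cite{MPPT} for periodic systems.
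\end{remark}

\subsection{Optimality of the exponents}\label{sec:optimal}

The following examples show that the powers of $\delta$ and $t$ in Theorem \ref{thm:main} cannot be increased. The second is a consequence of the known index obstruction for spin matrices \cite{Choi,HL}. The proof is in \ref{app}.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[{\rm(a)}]
\item For $0<\delta\le1$, there are real symmetric $A_1,A_2$ of norm at most one with $\norm{[A_1,A_2]}=\delta$, such that $\tL(v)\ge\delta/2$ for every real or complex unit vector $v$.
\item Let $n\ge2$, $\delta=2/(n-1)$, $c=1/200$ and $t=c/\sqrt\delta$. There are Hermitian $A_1,A_2,A_3\in\C^{n\times n}$ of norm one, with commutators of norm $\delta$, such that every orthonormal basis $(u_j)$ and all points $\Lambda_j\in\R^3$ satisfy
\[
\max_{i,j}\big\|\one\big(|A_i-\lambda_{ji}|\ge t\sqrt\delta\,\big)u_j\big\|^2\ge c^3t^{-2}.
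\]
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have shown that any fixed number of self-adjoint contractions with commutators of operator norm at most $\delta$ have an orthonormal basis of approximate common eigenvectors, each with residual $\delta^{1/2-o(1)}$, uniformly in the matrix size. The kind of basis sought by the vector-wise method of \cite{LLY} therefore exists without gap assumptions, and also for tuples to which Lin's theorem does not extend. For Hermitian triples, the obstruction survives in the spectral tails of the basis vectors, which in general cannot decay faster than $t^{-2}$.

We have not determined the best factor that can replace $e^{C_d\ell}$ in Theorem \ref{thm:main}, and we have not tracked the dependence on $d$. Algorithm \ref{alg} serves here as an existence proof and has not been tested numerically. Its vectors need not be local minimizers of $\tL$, and it would be interesting to know whether the sequential minimization in \cite{LLY} can be modified to achieve a comparable guarantee.

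\appendix
\section{Proof of Proposition \ref{prop:lower}}\label{app}

\begin{proof}
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For (a), take $A_1=\sqrt{\delta/2}\,\sigma_1$ and $A_2=\sqrt{\delta/2}\,\sigma_3$. Then
\[
\tL(v)=\frac\delta2\big(2-\langle v,\sigma_1v\rangle^2-\langle v,\sigma_3v\rangle^2\big)\ge\frac\delta2 .
\]

For (b), let $J_1,J_2,J_3$ be the spin matrices of order $n$, and put $A_i=\delta J_i$. Then $\norm{A_i}=1$ and $[A_1,A_2]=\ii\delta A_3$, cyclically. As before, we may assume that $|\lambda_{ji}|\le1$. Suppose that all the tails in (b) are smaller than $c^3t^{-2}=c\delta$. Put $U=[u_1,\dots,u_n]$ and $D_i={\rm diag}(\lambda_{1i},\dots,\lambda_{ni})$.

Fix $i$ and write $U=U'+U''$, where the $j$-th column of $U''$ is $\one(|A_i-\lambda_{ji}|\ge c)u_j$. Then $\norm{U''}\le\fnorm{U''}\le\sqrt{nc\delta}\le2\sqrt c$. For unit vectors $x$ and $y$, the function $s\mapsto\langle y,e^{\ii sA_i}U'e^{-\ii sD_i}x\rangle$ is a trigonometric sum with frequencies in $[-c,c]$, bounded on $\R$ by $\norm{U'}$. By Bernstein's inequality for functions of exponential type, its derivative is bounded by $c\norm{U'}$. Thus $\norm{A_iU'-U'D_i}\le c\norm{U'}$, and
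\[
\norm{A_i-UD_iU^*}\le c(1+2\sqrt c)+4\sqrt c<\frac13 .
\]
It follows that $B=\sum_iA_i\otimes\sigma_i$ and $B'=\sum_iUD_iU^*\otimes\sigma_i$ satisfy $\norm{B-B'}<1$. By the addition of angular momenta, $B$ has the eigenvalue $1$ with multiplicity $n+1$. So $B'$ has at least $n+1$ positive eigenvalues. But $B'$ is unitarily equivalent to a direct sum of $n$ traceless $2\times2$ matrices, and hence has at most $n$ positive eigenvalues. This contradiction proves (b).
\end{proof}

\end{document}
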